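# The Capacity Region of the Multi-Antenna Additive-Multiplicative MAC to Within a Universal Power Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary transmitter (PT) with $M$ antennas and average power $P$ shares a $K$-antenna receiver with any number of backscatter devices (BDs). Each BD sends its own message through an array of reflection coefficients of modulus at most one. The channel matrices are fixed and known, and all users have the same symbol rate. We compare this additive-multiplicative multiple access channel (AM-MAC) with a linear Gaussian MAC in which every element is both a fixed reflector and an active antenna limited to its incident power.

Firstly, the capacity region lies between the linear regions at powers $P/(15\Gamma_M)$ and $2P$, for an explicit $\Gamma_M<4.85$. The gap is below 21.7 dB at every signal-to-noise ratio (SNR), for all channel matrices and all numbers of antennas, elements and devices. Secondly, when the PT sends no message, the gap is the factor $\Gamma_M$, between 4.34 and 6.85 dB, and this constant is best possible for every $M$. Thirdly, for one BD, a convex program gives the sum capacity to within 15.9 dB, and joint encoding gains no more than that.

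Finally, consider one BD with i.i.d. Rayleigh links. Let the number of elements grow first, and then $M$ and $K$, at fixed backscatter SNR per receive antenna. To first order, every weighted sum capacity with positive BD weight equals that of a Gaussian MAC with a sum-power constraint.

**Index Terms.** Multiple access channel, symbiotic radio, reconfigurable intelligent surface, MIMO, constant gap, peak amplitude constraint.

## I. Introduction

The capacity region of the linear Gaussian multiple access channel (MAC) is described by log-determinants of covariance matrices, for any number of users and antennas [2]. Symbiotic radio has no comparable description. Its secondary users, which may be tags or reconfigurable intelligent surfaces (RIS), communicate by modulating the reflection of a primary signal. The inputs are therefore multiplied, and they obey constraints of different types.

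Zhang and Liang [1] studied the scalar AM-MAC
$$Y=(a+X_2)X_1+Z,\qquad \mathbb E|X_1|^2\le P,\quad |X_2|\le1.$$
They showed that pure reflection attains its sum capacity, investigated the optimal inputs on the rest of the boundary, and left the multi-antenna channel for future work. That channel is
$$
Y=A(S)X+Z,\qquad A(s)\triangleq F+H\,\mathrm{diag}(s)\,G=F+\sum_{n=1}^N s_nh_ng_n^*, \tag{1}
$$
subject to
$$
\mathbb E\|X\|^2\le P,\qquad |S_n|\le1\quad(1\le n\le N). \tag{2}
$$
Here $X\in\mathbb C^M$ is the PT's input and $Z\sim\mathcal{CN}(0,\mathbf I_K)$. The direct link is $F\in\mathbb C^{K\times M}$. The rows $g_n^*$ of $G$ connect the PT to the reflecting elements, and the columns $h_n$ of $H$ connect the elements to the receiver. The $N$ elements are partitioned among $J$ BDs, and the $J+1$ messages are independent. All terminals know $F,G,H$. The model of [1] is the case $M=K=N=J=1$.

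For scalar channels without a direct link, capacity regions were studied in [3], [4]. Finite reflection alphabets were treated in [5]–[7], and [6] showed that modulating an RIS can beat using it as a beamformer. For continuous alphabets and several antennas, the closest result is due to Cheng and Yu [8], who found the degrees-of-freedom (DoF) region for phase-only elements and generic channel matrices. Chen et al. [9] determined the joint-encoding capacity with a single-antenna PT in the low-SNR and rank-one regimes, and [10] bounds the rate of a particular transceiver. A DoF result does not measure array gain or the large difference in strength between direct and reflected links. Both matter greatly in symbiotic radio, so one wants an approximation that is uniform over channels and dimensions.

Peak constraints on linear Gaussian channels have been studied in the scalar case [11] and the vector case [12], [13]. Our tool for them comes from the reverse Brascamp–Lieb inequality of Barthe [14] and its extension in [15]. Lemma 3 below is a version of the Gaussian comparison theorem of Aras and Courtade [16], and we prove it by Lehec's stochastic method [17]. Applying it to (1) meets two further difficulties. The peak limit on each reflected signal is set by the PT's data, which the BDs do not know. The product of the two data signals also creates interference whose covariance need not resemble that of the wanted signals.

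This paper gives a uniform approximation of the capacity region of (1). To our knowledge it is the first. The results are as follows.

- For every instance of (1)–(2), the whole region is within 21.7 dB of the region of a linear Gaussian MAC (Theorem 1). The resulting rate gap, summed over all users, is less than 7.2 bits per receive antenna.
- When the PT's rate is zero, we find the exact worst-case power penalty for every $M$. It increases from 4.34 dB to 6.85 dB (Theorem 2).
- For one BD whose weight is at least that of the PT, a convex program gives the weighted sum capacity to within 15.9 dB (Theorem 3).
- For one very large surface with i.i.d. Rayleigh links and many antennas, we determine the weighted sum capacities with positive BD weight to first order (Theorem 4). In this regime the PT must divide its power between its own data and an unmodulated beam that feeds the surface.

Section II states the results and proves the converse and achievability. Section III evaluates the formulas, and Section IV concludes. Three longer proofs are in the appendices.

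Logarithms are natural unless a rate is given in bits. We write $A^*$ for the conjugate transpose, $\mathbf I$ for the identity, $h(\cdot)$ for differential entropy and $\mathrm{KL}$ for relative entropy. A random vector or matrix $U$ is circularly symmetric if $e^{i\alpha}U$ has the law of $U$ for every real $\alpha$. For $B\succeq0$ and $\Omega\succ0$, put
$$
\phi(B)\triangleq\log\det(\mathbf I+B),\qquad
\Delta(B\,|\,\Omega)\triangleq\log\det(\Omega+B)-\log\det\Omega .
$$

## II. The Main Results

Let $R_0$ be the rate of the PT and $R_j$ the rate of BD $j$. For $\mathcal J\subseteq\{1,\dots,J\}$, let $R(\mathcal J)=\sum_{j\in\mathcal J}R_j$, and let $S_{\mathcal J}$ collect the coefficients of these BDs. By the MAC coding theorem with input costs [2], the capacity region $\mathcal C(P)$ is the closure of the set of nonnegative rate tuples satisfying, for all $\mathcal J$,
$$
\begin{aligned}
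R(\mathcal J)&\le I(S_{\mathcal J};Y\mid X,S_{\mathcal J^c},T),\\
R_0+R(\mathcal J)&\le I(X,S_{\mathcal J};Y\mid S_{\mathcal J^c},T).
\end{aligned} \tag{3}
$$
The users' inputs satisfy (2) and are independent given a finitely valued time-sharing variable $T$. The PT's power may depend on $T$. The time-sharing sequence is part of the code, so it requires no communication between the users.

We now define the linear channel. For $v\in[0,\infty)^N$, let $\mathcal K(v)$ be the set of $N\times N$ matrices $\Sigma\succeq0$ that are block diagonal, with one block per BD, and satisfy $\Sigma_{nn}\le v_n$. A PT covariance $Q$ produces the incident powers $v_n(Q)\triangleq g_n^*Qg_n$. A *design* is a triple $(\theta,Q,\Sigma)$ with
$$
|\theta_n|\le1,\qquad Q\succeq0,\qquad \Sigma\in\mathcal K(v(Q)).
$$
It describes the linear MAC
$$
Y=A(\theta)X+HW+Z
$$
with independent inputs $X\sim\mathcal{CN}(0,Q)$ and $W\sim\mathcal{CN}(0,\Sigma)$.

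Let $H_{\mathcal J}$ be $H$ with the columns of the BDs outside $\mathcal J$ set to zero. The received covariances are
$$
\Pi\triangleq A(\theta)QA(\theta)^*,\qquad B_{\mathcal J}(\Sigma)\triangleq H_{\mathcal J}\Sigma H_{\mathcal J}^* .
$$
The *linear region* $\mathcal L(P)$ is the closure of the set of nonnegative tuples satisfying, for all $\mathcal J$,
$$
R(\mathcal J)\le\mathbb E\,\phi(B_{\mathcal J}(\Sigma)),\qquad
R_0+R(\mathcal J)\le\mathbb E\,\phi(\Pi+B_{\mathcal J}(\Sigma)), \tag{4}
$$
for some finitely valued random design with $\mathbb E\,\mathrm{tr}\,Q\le P$. Finally, define
$$
\Gamma_M\triangleq\frac1M\exp\Big(1+\sum_{k=1}^{M-1}\frac1k\Big).
$$
This sequence increases from $\Gamma_1=e$ to $e^{1+\gamma}\approx4.84$, where $\gamma$ is Euler's constant.

**Theorem 1.** For all $M,K,N,J$, all $F,G,H$ and all $P>0$,
$$
\mathcal L\Big(\frac{P}{15\Gamma_M}\Big)\subseteq\mathcal C(P)\subseteq\mathcal L(2P).
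$$

**Theorem 2.** Let $\mathcal C^0$ and $\mathcal L^0$ be the sections of the two regions at $R_0=0$. For every channel (1) and every $P>0$,
$$
\mathcal L^0(P/\Gamma_M)\subseteq\mathcal C^0(P)\subseteq\mathcal L^0(P).
$$
For each $M$, no constant smaller than $\Gamma_M$ makes the first inclusion hold for all powers and all channels with $M$ PT antennas, even when $J=1$.

For weights $\mu=(\mu_0,\dots,\mu_J)\ge0$, let $C_\mu(P)$ be the maximum of $\sum_j\mu_jR_j$ over $\mathcal C(P)$.

**Theorem 3.** Let $J=1$ and $\mu_0\le\mu_1$. Define the convex program
$$
\bar L_\mu(P)\triangleq\max_{\substack{Q\succeq0,\ \mathrm{tr}\,Q\le P\\ \Sigma\in\mathcal K(v(Q))}}
\mu_0\,\phi(FQF^*+H\Sigma H^*)+(\mu_1-\mu_0)\,\phi(H\Sigma H^*).
$$
Then
$$
\bar L_\mu\Big(\frac P{4\Gamma_M}\Big)\le C_\mu(P)\le\bar L_\mu(2P).
$$
Moreover, the capacity at power $P$ when one encoder controls both $X$ and $S$ is at most the MAC sum capacity at power $8\Gamma_MP$.

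**Remark 1.** With $\theta$ fixed, maximizing a weighted sum rate over $(Q,\Sigma)$ is a convex program. The choice of $\theta$ is a passive beamforming problem and is not convex in general. Such a problem is already present in $\mathcal C(P)$, whose $R_0$-intercept is the best rate obtainable by passive beamforming with time sharing. Theorems 2 and 3 involve no search over $\theta$.

We prove the inclusions by comparing weighted sum rates. This suffices because the regions are closed, convex and closed under lowering rates.

For $t\ge0$, put $\mathcal J_t=\{j\ge1:\mu_j>t\}$, and abbreviate $H_t=H_{\mathcal J_t}$ and $B_t=B_{\mathcal J_t}$. Both (3) and (4) define polymatroids. By the greedy formula [20], [21] and the chain rule, their largest weighted sum rates are the time-sharing averages of
$$
V_\mu=\int_0^\infty I(S_{\mathcal J_t};Y\mid X,S_{\mathcal J_t^c})\,dt+\int_0^{\mu_0}I(X;Y\mid S_{\mathcal J_t^c})\,dt \tag{5}
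$$
and
$$
\ell_\mu(\theta,Q,\Sigma)=\int_0^\infty\phi\big(B_t(\Sigma)+\mathbb 1_{\{t<\mu_0\}}\Pi\big)\,dt, \tag{6}
$$
respectively. Time sharing also makes $C_\mu$ concave in $P$. We may therefore treat one product input law at a time in the converse, and one design at a time in the achievability proof.

We need two elementary lemmas. The first is the worst-case noise bound used in [22], [23].

**Lemma 1.** Let $X\sim\mathcal{CN}(0,Q)$, and let $V$ satisfy $\mathbb E[VX^*]=0$ and $\mathbb E[VV^*]=\Omega\succ0$. Then
$$I(X;AX+V)\ge\Delta(AQA^*\,|\,\Omega).$$
The function $\Delta(B\,|\,\Omega)$ is decreasing and convex in $\Omega$, and $\Delta(\kappa B\,|\,\Omega)=\Delta(B\,|\,\Omega/\kappa)$ for $\kappa>0$.

*Proof.* After whitening $X$ on the range of $Q$, assume $Q=\mathbf I$. The error of the best linear estimate of $X$ has second-moment matrix $(\mathbf I+A^*\Omega^{-1}A)^{-1}$. The Gaussian bound on its entropy gives the inequality. The other statements follow from
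$$\Delta(B\,|\,\Omega)=\int_0^1\mathrm{tr}\,[B(\Omega+sB)^{-1}]\,ds.\qquad\blacksquare$$

**Lemma 2.** For matrices $C,E$ of equal size, the function $z\mapsto\Delta((C+zE)(C+zE)^*\,|\,\Omega)$ is subharmonic on $\mathbb C$. In particular, if $E$ is random and circularly symmetric, then
$$
\mathbb E\,\Delta((C+E)(C+E)^*\,|\,\Omega)\ge\Delta(CC^*\,|\,\Omega).
$$

*Proof.* Apply the Cauchy–Binet formula to $[\Omega^{1/2},\,C+zE]$. The determinant is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. Averaging over $|z|=1$ gives the inequality. $\blacksquare$

### A. Converse Analysis

Fix independent inputs and a set $\mathcal J$. Put
$$
Q=\mathbb E[XX^*],\qquad W=\mathrm{diag}(S-\mathbb ES)\,GX,\qquad \Sigma=\mathbb E[WW^*].
$$
Independence of the users makes $\Sigma$ block diagonal, and $\Sigma_{nn}=\mathrm{Var}(S_n)\,v_n(Q)$. Hence $\Sigma\in\mathcal K(v(Q))$.

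Write $B=B_{\mathcal J}(\Sigma)$ and $\bar A=\mathbb E[A(S)\mid S_{\mathcal J^c}]$. Then
$$
Y=\bar AX+H_{\mathcal J}W+Z,
$$
and the three terms are orthogonal given $S_{\mathcal J^c}$. The Gaussian entropy bound yields
$$
I(S_{\mathcal J};Y\mid X,S_{\mathcal J^c})\le\phi(B), \tag{7}
$$
$$
I(X,S_{\mathcal J};Y\mid S_{\mathcal J^c})\le\mathbb E\,\phi(B+\bar AQ\bar A^*). \tag{8}
$$
Inequality (7) proves the outer bound of Theorem 2.

The matrix $\bar A$ in (8) depends on $\mathcal J$, whereas a design uses one configuration for all subsets. To remove this dependence, take independent $X'\sim\mathcal{CN}(0,2Q)$ and $Z'\sim\mathcal{CN}(0,\mathbf I+2B)$, both independent of $S$. Let $Y'=A(S)X'+Z'$.

Given $S_{\mathcal J^c}$, the vector $Y'-\bar AX'$ is uncorrelated with $X'$ and has second-moment matrix $\mathbf I+4B$. Since $X'$ is independent of $S$, Lemma 1 gives
$$
\begin{aligned}
\mathbb E\,\Delta(2A(S)QA(S)^*\,|\,\mathbf I+2B)&=I(X';Y'\mid S)\\
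&\ge I(X';Y'\mid S_{\mathcal J^c})\\
&\ge\mathbb E\,\Delta(2\bar AQ\bar A^*\,|\,\mathbf I+4B)\\
&\ge\mathbb E\,\Delta(\bar AQ\bar A^*\,|\,\mathbf I+2B).
\end{aligned}
$$
Add $\phi(2B)$ to both ends and compare with (8). For every $\mathcal J$ this gives
$$
I(X,S_{\mathcal J};Y\mid S_{\mathcal J^c})\le\mathbb E\,\phi\big(2B+2A(S)QA(S)^*\big).
$$
Together with (7), it follows that
$$
V_\mu\le\mathbb E\,\ell_\mu(S,2Q,2\Sigma)\le\max_\theta\ \ell_\mu(\theta,2Q,2\Sigma).
$$
This proves the outer bound of Theorem 1.

For Theorem 3, allow any joint law of $(X,S,T)$ that satisfies (2). Now put $Q=\mathbb E[XX^*]$, $W=\mathrm{diag}(S)GX$ and $\Sigma=\mathbb E[WW^*]$. Because $J=1$, we have $\Sigma\in\mathcal K(v(Q))$. The second-moment matrix of $FX+HW$ is at most $2FQF^*+2H\Sigma H^*$. Therefore
$$
I(X,S;Y\mid T)\le\phi(2FQF^*+2H\Sigma H^*),\qquad I(S;Y\mid X,T)\le\phi(H\Sigma H^*).
$$
Thus $C_\mu(P)\le\bar L_\mu(2P)$, and the joint-encoding capacity is at most $\bar L_{(1,1)}(2P)$.

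### B. Achievability

For a finite measure $\nu$ on $\mathbb C^{K\times N}$ with finite second moment, define
$$
\Psi_\nu(v)\triangleq\max_{\Sigma\in\mathcal K(v)}\int\phi(D\Sigma D^*)\,\nu(dD).
$$

**Lemma 3.**

(a) For each $r>0$ there is a random vector $U\in\mathbb C^N$ whose BD blocks are independent and circularly symmetric, whose entries are each uniform on the disk of radius $r$, and which satisfies
$$
\int I(U;DU+Z)\,\nu(dD)\ge\Psi_\nu\Big(\frac{r^2}e,\dots,\frac{r^2}e\Big).
$$

(b) If $V$ is a finitely valued random vector in $(0,\infty)^N$, then
$$\mathbb E\,\Psi_\nu(V)\ge\Psi_\nu(\exp\mathbb E\log V),$$
where $\exp$ and $\log$ act entrywise.

These are versions of [16, Theorems 1 and 14]. We need circular symmetry and a continuum of matrices, so Appendix A gives a direct proof.

In our scheme, the PT superposes Gaussian data on a *carrier* known to all terminals. The carrier changes with the time-sharing variable so that it illuminates all elements. Each BD adds a bounded modulation, matched to the current carrier, to a fixed configuration.

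Fix $\mu$, and write
$$
\Psi(v)\triangleq\max_{\Sigma\in\mathcal K(v)}\int_0^\infty\phi(B_t(\Sigma))\,dt .
$$
This is $\Psi_\nu$ with $\nu$ the image of Lebesgue measure on $[0,\max_j\mu_j]$ under $t\mapsto H_t$.

**Proposition 1.** Let $Q\succeq0$, $v=v(Q)$, $p_d\ge0$, $p_c>0$ and $0<r\le1$. There is a matrix $\Sigma'\in\mathcal K\big(\tfrac{r^2}2(p_d+p_c)v\big)$ such that, for every $\bar s\in\mathbb C^N$ with $\max_n|\bar s_n|\le1-r$,
$$
C_\mu\big((p_d+p_c)\,\mathrm{tr}\,Q\big)\ge
\Psi\Big(\frac{r^2p_c}{\Gamma_M}v\Big)+\int_0^{\mu_0}\Delta\big(p_dA(\bar s)QA(\bar s)^*\,\big|\,\mathbf I+B_t(\Sigma')\big)\,dt. \tag{9}
$$

*Proof.* The PT's signal will lie in the range of $Q$. Elements with $v_n=0$ then receive nothing, so we delete them.

*Step 1: the carrier.* Let $u$ be uniform on the unit sphere of $\mathbb C^M$. Then $\mathbb E[uu^*]=\mathbf I/M$ and $\mathbb E\log|u_1|^2=-\sum_{k<M}1/k$. By unitary invariance, $X_c=\sqrt{p_cM}\,Q^{1/2}u$ satisfies
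$$
\mathbb E[X_cX_c^*]=p_cQ,\qquad \mathbb E\log|g_n^*X_c|^2=\log\frac{e\,p_cv_n}{\Gamma_M}\quad\text{for all }n. \tag{10}
$$
The mean of an integrable finite-dimensional random vector is a finite convex combination of the values it takes on any event of probability one. Apply this to the vector formed by $X_cX_c^*$ and the logarithms in (10). We may thus replace $X_c$ by a finitely valued vector that still satisfies (10), with every $g_n^*X_c\ne0$. Take $T=X_c$.

*Step 2: the inputs.* Given $X_c=x$, the users send
$$
X=x+X_d,\qquad S=\bar s+U,
$$
where $X_d\sim\mathcal{CN}(0,p_dQ)$ is independent of $U$. The law of $U$ is the one supplied by Lemma 3(a) for the matrices
$$
D=H_t\,\mathrm{diag}\big(G(x+X_d)\big).
$$
Here $t$ is weighted by Lebesgue measure on $[0,\max_j\mu_j]$, and $X_d$ by its law. Thus the law of $U$ depends on $x$, but not on $\bar s$ or on the realized data. These inputs satisfy (2) with power $(p_d+p_c)\,\mathrm{tr}\,Q$.

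*Step 3: the first integral in (5).* Given $X$ and $S_{\mathcal J_t^c}$, the receiver can reduce $Y$ to $DU+Z$. By Lemma 3(a), the first integral, conditioned on $X_c=x$, is at least
$$
\max_{\Sigma\in\mathcal K(r^2/e,\dots,r^2/e)}\int_0^\infty\mathbb E\,\phi(D\Sigma D^*)\,dt .
$$
Since $X_d$ is circularly symmetric, Lemma 2 shows that setting $X_d=0$ in $D$ cannot increase this expression.

As $\Sigma$ varies, $\mathrm{diag}(Gx)\,\Sigma\,\mathrm{diag}(Gx)^*$ ranges over $\mathcal K(r^2|Gx|^2/e)$, with the modulus taken entrywise. The expression is therefore at least $\Psi(r^2|Gx|^2/e)$. By Lemma 3(b) and (10), its average over the carrier is at least $\Psi(r^2p_cv/\Gamma_M)$.

*Step 4: the second integral in (5).* Put
$$W=\mathrm{diag}(U)GX,\qquad \Sigma_x=\mathbb E[WW^*\mid X_c=x],\qquad \Sigma'=\mathbb E[WW^*].$$
These matrices are block diagonal and do not depend on $\bar s$. Since $\mathbb E|U_n|^2=r^2/2$, (10) gives $\Sigma'_{nn}=\frac{r^2}2(p_d+p_c)v_n$.

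Given $X_c=x$ and $S_{\mathcal J_t^c}$, the receiver knows
$$\tilde A=A(\bar s)+(H-H_t)\,\mathrm{diag}(U)\,G$$
and can form
$$
Y-\tilde Ax=\tilde AX_d+H_tW+Z .
$$
The unknown blocks of $U$ have mean zero and are independent of $X_d$ and of the known blocks. So $H_tW+Z$ is uncorrelated with $X_d$, and its second-moment matrix is $\mathbf I+B_t(\Sigma_x)$. Moreover, $\tilde A-A(\bar s)$ is circularly symmetric. Lemmas 1 and 2 give
$$
\begin{aligned}
I(X;Y\mid S_{\mathcal J_t^c},X_c=x)&\ge\mathbb E\,\Delta\big(p_d\tilde AQ\tilde A^*\,\big|\,\mathbf I+B_t(\Sigma_x)\big)\\
&\ge\Delta\big(p_dA(\bar s)QA(\bar s)^*\,\big|\,\mathbf I+B_t(\Sigma_x)\big).
\end{aligned}
$$
Average over $x$, using the convexity in Lemma 1, and integrate over $t$. $\blacksquare$

Proposition 1 controls the diagonal of the interference covariance $\Sigma'$, but not its eigenvectors. This is enough, because a multiple of $\Sigma'$ is itself an admissible BD covariance. The maximum defining $\Psi$ then recovers what the interference takes from the PT.

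To make this precise, let $\kappa\ge1$ and $\Sigma''=\Sigma+\Sigma'/\kappa$. Then $(\mathbf I+B_t(\Sigma'))/\kappa\preceq\mathbf I+B_t(\Sigma'')$, so Lemma 1 gives
$$
\begin{aligned}
\phi(B_t(\Sigma''))+\Delta\big(\kappa\Pi\,\big|\,\mathbf I+B_t(\Sigma')\big)&\ge\phi(B_t(\Sigma'')+\Pi)\\
&\ge\phi(B_t(\Sigma)+\Pi).
\end{aligned} \tag{11}
$$
We now fix a design $(\theta,Q,\Sigma)$, put $v=v(Q)$, and consider three cases.

#### 1) Case for $\mu_0=0$

Take $p_d=0$, $p_c=\Gamma_M$ and $r=1$. Then (9) gives
$$C_\mu(\Gamma_M\,\mathrm{tr}\,Q)\ge\Psi(v)\ge\ell_\mu(\theta,Q,\Sigma).$$
This is the inner bound of Theorem 2. Appendix B proves that the constant is optimal.

#### 2) Case for arbitrary weights

Take $p_d=5\Gamma_M$, $p_c=10\Gamma_M$ and $r=1/2$. The first term of (9) is $\Psi(5v/2)$, and $\Sigma'\in\mathcal K(15\Gamma_Mv/8)$.

Only half of the reflection amplitude is left for the configuration. Simply using $\theta/2$ could make the reflected path cancel the direct one, so we also choose a phase. For $\zeta\in\mathbb C$, let
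$$
A_\zeta=\zeta F+\tfrac12H\,\mathrm{diag}(\theta)\,G,\qquad
f(\zeta)=\int_0^{\mu_0}\Delta\big(p_dA_\zeta QA_\zeta^*\,\big|\,\mathbf I+B_t(\Sigma')\big)\,dt .
$$
By Lemma 2, $f$ is subharmonic. The maximum principle gives a point with $|\zeta|=1$ and $f(\zeta)\ge f(1/2)$.

Choose $\bar s=\theta/(2\zeta)$, so that $A(\bar s)=A_\zeta/\zeta$. Since $A_{1/2}=A(\theta)/2$, the second term of (9) is
$$
f(\zeta)\ge\int_0^{\mu_0}\Delta\big(\kappa\Pi\,\big|\,\mathbf I+B_t(\Sigma')\big)\,dt,\qquad \kappa=\frac{5\Gamma_M}4>1 .
$$
Now $\Sigma''=\Sigma+\Sigma'/\kappa$ belongs to $\mathcal K(5v/2)$. Hence
$$\Psi(5v/2)\ge\int_0^\infty\phi(B_t(\Sigma''))\,dt.$$
Use (11) for $t<\mu_0$, and $\Sigma''\succeq\Sigma$ for $t\ge\mu_0$. We obtain
$$
C_\mu(15\Gamma_M\,\mathrm{tr}\,Q)\ge\ell_\mu(\theta,Q,\Sigma),
$$
which completes the proof of Theorem 1.

#### 3) Case for $J=1$ and $\mu_0\le\mu_1$

Take $\theta=\bar s=0$, $r=1$ and $p_d=p_c=\kappa=2\Gamma_M$. The first term of (9) is $\Psi(2v)$. Also $\Sigma'\in\mathcal K(2\Gamma_Mv)$, so $\Sigma''\in\mathcal K(2v)$. By (11),
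$$
C_\mu(4\Gamma_M\,\mathrm{tr}\,Q)\ge\ell_\mu(0,Q,\Sigma).
$$
The right side is the objective of $\bar L_\mu$, which proves the lower bound in Theorem 3. The joint-encoding capacity at power $P$ is then at most $\bar L_{(1,1)}(2P)\le C_{(1,1)}(8\Gamma_MP)$. This completes the proof of Theorem 3.

**Corollary 1.** For every tuple $R$ in the outer region $\mathcal L(2P)$ there is an achievable tuple $R'\le R$ with
$$
\sum_{j=0}^J(R_j-R_j')\le K\log(30\Gamma_M).
$$
This total is less than $7.2K$ bits.

*Proof.* By compactness, we may assume that $R$ satisfies (4) for some random design. Divide $Q$ and $\Sigma$ by $30\Gamma_M$. The new polymatroid is achievable by Theorem 1. Its rank function $f'$ is at most $K\log(30\Gamma_M)$ below the old one.

By Edmonds' formula [20], the largest coordinate sum of a point $R'\le R$ in the new polymatroid is $\min_{\mathcal A}[f'(\mathcal A)+R(\mathcal A^c)]$, where $\mathcal A\subseteq\{0,\dots,J\}$. Each term of this minimum is at least $\sum_jR_j-K\log(30\Gamma_M)$. $\blacksquare$

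**Remark 2.** Theorem 1 also gives the DoF region for arbitrary, not only generic, matrices. If every $g_n\ne0$, that region is
$$
d(\mathcal J)\le\mathrm{rank}\,H_{\mathcal J},\qquad d_0+d(\mathcal J)\le\max_\theta\ \mathrm{rank}\,[A(\theta),H_{\mathcal J}]\qquad\text{for all }\mathcal J.
$$
For achievability, use a generic $\theta$, a matrix $Q$ proportional to $\mathbf I$, and $\Sigma=\mathrm{diag}\,v(Q)$. For the converse, apply $\phi(B)\le(\mathrm{rank}\,B)\log(1+\mathrm{tr}\,B)$ and Jensen's inequality to (4).

**Remark 3.** The constant $\Gamma_M$ is a product of two losses. The factor $e$ is the shaping loss of a disk relative to a Gaussian. The factor $\Gamma_M/e$ arises because a single carrier vector need not give every element its average incident power. Step 1 is the randomized rounding used for products of linear forms and permanents in [18], [19], where the same constants occur.

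### C. The Large-Array Limit

For one large surface in rich scattering, the gap can be closed to first order. Let $J=1$ and $\beta>0$, and let $F$ be any fixed matrix. Take
$$
g_n\sim\mathcal{CN}(0,\mathbf I_M),\qquad h_n=\frac{4\beta}{\pi N}\tilde h_n,\qquad \tilde h_n\sim\mathcal{CN}(0,\mathbf I_K), \tag{12}
$$
all independent, drawn once and known to the terminals. With this normalization, $\beta$ is the limiting maximum amplitude gain of the reflected path.

Let $\mathcal C^{\rm sp}(P)$ be the union of the pentagons
$$
R_0\le\phi(FQF^*),\qquad R_1\le\phi(B),\qquad R_0+R_1\le\phi(FQF^*+B) \tag{13}
$$
over $Q,B\succeq0$ with $\mathrm{tr}\,Q+\beta^{-2}\,\mathrm{tr}\,B\le P$. This is the capacity region of the Gaussian MAC $Y=FX+\beta W+Z$ under a sum-power constraint. Denote its weighted sum capacity by $C^{\rm sp}_\mu(P)$.

**Theorem 4.** Assume $J=1$ and (12), and let $\max(\mu_0,\mu_1)=1$. Almost surely,
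$$
\limsup_{N\to\infty}C_\mu(P)\le C_\mu^{\rm sp}(P)+3\beta\sqrt P,
$$
$$
\liminf_{N\to\infty}C_\mu(P)\ge\Big(1-\frac1M\Big)C_\mu^{\rm sp}(P)-2-\log^+(\beta^2P).
$$
If $\mu_1>0$ and $\beta^2P/K>0$ are fixed and $M,K\to\infty$, both right sides equal $(1+o(1))\,C^{\rm sp}_\mu(P)$, uniformly in $F$.

*Proof.* Appendix C proves the two bounds. The last statement follows from $C^{\rm sp}_\mu(P)\ge\mu_1K\log(1+\beta^2P/K)$. $\blacksquare$

**Remark 4.** In this regime the BD's carrier is not free. The surface can coherently redirect one incident beam, but it captures a vanishing fraction of a signal that is spread evenly over many streams. To first order, every unit of power used by the BD is taken from the PT's data.

## III. Numerical Results

All values in this section are evaluations of closed-form expressions.

### A. Size of the Gaps

The table gives the power ratio between the outer and inner bounds, in dB.

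| $M$ | Theorem 2: $\Gamma_M$ | Theorem 3: $8\Gamma_M$ | Theorem 1: $30\Gamma_M$ |
|---|---|---|---|
| 1 | 4.34 | 13.37 | 19.11 |
| 2 | 5.68 | 14.71 | 20.45 |
| 4 | 6.28 | 15.32 | 21.06 |
| 8 | 6.57 | 15.60 | 21.34 |
| $\infty$ | 6.85 | 15.88 | 21.62 |

Only the constants of Theorem 2 are claimed to be optimal. The others are too large to replace numerical optimization for the scalar channel of [1]. Their value is that they stay bounded as the system grows, while the coherent power gain of a surface can grow as $N^2$.

### B. A Large-Array Region

In Theorem 4, take $M=K$, $F=a\mathbf I$, $\beta=1$ and $P=\rho K$. By concavity, multiples of the identity are optimal in (13). Let $N\to\infty$ and then $K\to\infty$. The capacity region per antenna converges to the union over $0\le\alpha\le1$ of
$$
\begin{gathered}
R_0\le\log(1+a^2\alpha\rho),\qquad R_1\le\log(1+(1-\alpha)\rho),\\
R_0+R_1\le\log\big(1+(a^2\alpha+1-\alpha)\rho\big).
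\end{gathered}
$$
The sum capacity per antenna is $\log(1+\max(a^2,1)\rho)$. Pure reflection achieves only $\log(1+a^2\rho)$, by (19) below.

For $a=1/2$ and $\rho=10$, these rates are 3.46 and 1.81 bits. The sum-rate optimality of pure reflection found in [1] therefore fails with many antennas. It fails here even though the direct link has full rank, so that modulation adds no degrees of freedom.

## IV. Conclusions

With known channels, a common symbol rate and reflection coefficients in the unit disk, the multi-antenna AM-MAC has the capacity region of a linear Gaussian MAC up to a universal power factor. When the PT sends no message, the optimal factor is $\Gamma_M$. For one very large surface with i.i.d. Rayleigh links and many antennas, the trade-off is, to first order, that of a Gaussian MAC with a sum-power constraint.

The best constant for the full region remains open. Our achievability proofs use both amplitude and phase control, so phase-only surfaces need a separate analysis. So do devices that switch more slowly than the PT.

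## Appendix A: Proof of Lemma 3

Fix $v\in(0,\infty)^N$. For each $n$, let $\eta_n$ be either the uniform law on a centered disk or a nondegenerate circularly symmetric Gaussian law.

We will find numbers $\lambda_n\ge0$ that depend only on $\nu$ and $v$. We will then construct a vector $U$, with marginals $\eta_n$ and independent circularly symmetric blocks, such that
$$
\int I(U;DU+Z)\,\nu(dD)\ge\Psi_\nu(v)+\sum_n\lambda_nv_n\big[h(\eta_n)-\log(\pi ev_n)\big]. \tag{14}
$$

Part (a) follows by taking $v_n=r^2/e$ and disks of radius $r$, since every bracket then vanishes.

For part (b), take $v=\exp\mathbb E\log V$. For each value of $V$, take $\eta_n=\mathcal{CN}(0,V_n)$. The covariance of $U$ lies in $\mathcal K(V)$, so the left side of (14) is at most $\Psi_\nu(V)$. The brackets equal $\log(V_n/v_n)$ and have mean zero, which gives (b).

*Optimality conditions.* Let $\Sigma$ attain $\Psi_\nu(v)$. Adding a nonnegative diagonal matrix cannot lower the objective, so assume $\Sigma_{nn}=v_n$. Put $\Omega_D=\mathbf I+D\Sigma D^*$, and let $\Upsilon$ be the block-diagonal part of $\int D^*\Omega_D^{-1}D\,\nu(dD)$.

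Differentiation along segments in $\mathcal K(v)$ is justified by the finite second moment of $\nu$. It shows that $\Sigma$ maximizes $\mathrm{tr}(\Upsilon\,\cdot\,)$ over $\mathcal K(v)$. This semidefinite program is strictly feasible. By duality there are $\Lambda=\mathrm{diag}(\lambda_n)\succeq0$ and $\Lambda_0\succeq0$ with
$$
\Upsilon=\Lambda-\Lambda_0,\qquad\Lambda_0\Sigma=0. \tag{15}
$$

*Two facts about drifts.* We use the following results of [17], written for circularly symmetric complex Brownian motion on $0\le\tau\le1$.

(i) Let $\Xi$ be a Brownian motion with covariance $\tau\Omega$, where $\Omega\succ0$, and let $u$ be an adapted drift. Then
$$
\mathrm{KL}\Big(\mathrm{Law}\Big(\Xi(1)+\int_0^1u\,d\tau\Big)\,\Big\|\,\mathcal{CN}(0,\Omega)\Big)\le\mathbb E\int_0^1u^*\Omega^{-1}u\,d\tau .
$$
This is [17, Proposition 1], followed by data processing.

(ii) Let $\Xi_n$ be a scalar Brownian motion with variance $\tau v_n$. Let $b_n(\tau,x)$ be the Föllmer drift, that is, the drift of Brownian motion conditioned to have law $\eta_n$ at time 1. Suppose that the equation
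$$
dU_n=b_n(\tau,U_n)\,d\tau+d\Xi_n,\qquad U_n(0)=0, \tag{16}
$$
has pathwise uniqueness. Then it has a strong solution, $U_n(1)\sim\eta_n$, and $u_n(\tau)=b_n(\tau,U_n(\tau))$ satisfies
$$
\mathbb E\int_0^1|u_n|^2d\tau=v_n\,\mathrm{KL}\big(\eta_n\,\|\,\mathcal{CN}(0,v_n)\big). \tag{17}
$$
This is [17, Theorem 4 and Lemma 10].

In our case $b_n(\tau,x)=(m_n(\tau,x)-x)/(1-\tau)$, where $m_n(\tau,x)$ is the mean of the probability measure proportional to
$$
\exp\Big(\frac{2\Re(\bar wx)-\tau|w|^2}{v_n(1-\tau)}\Big)\,\eta_n(dw).
$$
The derivative of $m_n$ in $x$ is $2/(v_n(1-\tau))$ times the real covariance matrix of this measure. For a disk law or a Gaussian law, it is bounded uniformly in $x$ and $\tau\le1-\epsilon$. The drift is therefore Lipschitz on each interval $[0,1-\epsilon]$. Pathwise uniqueness on $[0,1]$ follows by continuity of the paths.

*The coupling.* Let $\Xi$ be a Brownian motion in $\mathbb C^N$ with covariance $\tau\Sigma$. Solve (16) in each coordinate, and put $U=U(1)$.

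The blocks of $\Xi$ are independent and circularly symmetric, and each $b_n$ commutes with rotations. The blocks of $(U,u)$ are therefore independent and circularly symmetric. In particular,
$$
\Sigma_U=\mathbb E[UU^*]\qquad\text{and}\qquad\Sigma_u=\mathbb E\int_0^1uu^*\,d\tau
$$
are block diagonal.

Realize $Z$ as the value at time 1 of an independent Brownian motion $Z(\tau)$. Then $D\Xi(\tau)+Z(\tau)$ is a Brownian motion with covariance $\tau\Omega_D$. Adding the drift $Du$ produces $DU+Z$ at time 1. Writing out the relative entropy in (i) gives
$$
\log\det(\pi\Omega_D)+\mathrm{tr}\big[\Omega_D^{-1}(\mathbf I+D\Sigma_UD^*)\big]-h(DU+Z)\le\mathrm{tr}\big[D^*\Omega_D^{-1}D\,\Sigma_u\big].
$$
Equivalently,
$$
I(U;DU+Z)\ge\log\det\Omega_D+\mathrm{tr}\big[D^*\Omega_D^{-1}D\,(\Sigma_U-\Sigma-\Sigma_u)\big].
$$
Integrate against $\nu$. Since the three covariance matrices are block diagonal,
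$$
\int I(U;DU+Z)\,\nu(dD)\ge\Psi_\nu(v)+\mathrm{tr}\big[\Upsilon(\Sigma_U-\Sigma-\Sigma_u)\big]. \tag{18}
$$

By (15), $\Lambda_0^{1/2}\Xi(1)=0$ almost surely. Thus $\Lambda_0^{1/2}U=\int_0^1\Lambda_0^{1/2}u\,d\tau$, and the Cauchy–Schwarz inequality gives $\mathrm{tr}(\Lambda_0\Sigma_U)\le\mathrm{tr}(\Lambda_0\Sigma_u)$. Since also $\Lambda_0\Sigma=0$, inequality (18) remains true with $\Lambda$ in place of $\Upsilon$.

Finally,
$$\mathrm{KL}\big(\eta_n\,\|\,\mathcal{CN}(0,v_n)\big)=\log(\pi v_n)+\frac{\mathbb E|U_n|^2}{v_n}-h(\eta_n).$$
Hence (17) gives
$$
(\Sigma_U-\Sigma-\Sigma_u)_{nn}=v_n\big[h(\eta_n)-\log(\pi ev_n)\big].
$$
This proves (14). $\blacksquare$

## Appendix B: Optimality of $\Gamma_M$

Fix $M$ and $\delta>0$, and put $k=\delta^{-1}+\delta^{-2}$. We first derive a scalar bound of the duality type used in [24].

Let $|W|^2\le w$, and let $Z\sim\mathcal{CN}(0,1)$ be independent of $W$. The function $\exp(-\delta(|y|-\sqrt w)_+^2)$ on $\mathbb C$ has integral
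$$
\pi\Big(w+\sqrt{\pi w/\delta}+\frac1\delta\Big)\le\pi e^\delta(w+k),
$$
because $\sqrt{\pi w/\delta}\le\delta w+\delta^{-2}$. Use its normalization as a test density. Since $(|W+Z|-\sqrt w)_+\le|Z|$, we obtain
$$
h(W+Z)-h(Z)\le2\delta-1+\log(w+k).
$$

Let $u$ be uniform on the unit sphere of $\mathbb C^M$, and put $c_\delta=\mathbb E\log(|u_1|^2+\delta)$. By the uniform law of large numbers, there are $N$ and unit vectors $g_1,\dots,g_N$ such that
$$
\frac1N\sum_n\log(|g_n^*\hat x|^2+\delta)\le c_\delta+\delta\qquad\text{for every unit vector }\hat x .
$$
Consider the channel with these rows, $K=N$, $H=\mathbf I$, $F=0$ and $J=1$. For $x=\|x\|\hat x$,
$$
|g_n^*x|^2+k\le(\|x\|^2+k/\delta)(|g_n^*\hat x|^2+\delta).
$$
Apply subadditivity of entropy, the scalar bound given $(X,T)$, and Jensen's inequality. Every achievable rate satisfies
$$
\frac{R_1}N\le\frac1NI(S;Y\mid X,T)\le3\delta-1+c_\delta+\log(P+k/\delta).
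$$

On the other hand, $\mathcal L^0(P/\Gamma)$ contains $R_1=N\log(1+P/(\Gamma M))$. To see this, take both $Q$ and $\Sigma$ to be $P/(\Gamma M)$ times the identity.

Suppose that $\mathcal L^0(P/\Gamma)\subseteq\mathcal C^0(P)$ always holds. Letting $P\to\infty$ gives $-\log(\Gamma M)\le3\delta-1+c_\delta$. As $\delta\to0$, we have $c_\delta\to-\sum_{i<M}1/i$. Hence $\Gamma\ge\Gamma_M$. $\blacksquare$

## Appendix C: Proof of Theorem 4

*The available reflection matrices.* Write $E(s)=H\,\mathrm{diag}(s)\,G$. The set $\mathcal Z_N=\{E(s):\max_n|s_n|\le1\}$ is compact and convex. Its support function at a matrix $\Theta\in\mathbb C^{K\times M}$ is $\sum_n|g_n^*\Theta^*h_n|$. Almost surely, this converges uniformly on the unit sphere to
$$
\sigma(\Theta)=\frac{4\beta}\pi\,\mathbb E|g_1^*\Theta^*\tilde h_1| .
$$
This limit is a norm, so it is the support function of a convex body $\mathcal Z$ with $0$ in its interior. For every $\epsilon>0$ and all large $N$, it follows that
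$$
(1-\epsilon)\mathcal Z\subseteq\mathcal Z_N\subseteq(1+\epsilon)\mathcal Z .
$$
Scaling $\mathcal Z$ amounts to scaling $\beta$, and the claimed bounds are continuous in $\beta$. It therefore suffices to prove the upper bound when $\mathcal Z_N\subseteq\mathcal Z$, and the lower bound when $\mathcal Z_N\supseteq\mathcal Z$.

Put $\beta'=4\beta/\pi$. We have $\sigma(\Theta)\le\beta'\|\Theta\|_F$ by Cauchy–Schwarz. For unit vectors $w,x$ we have $\sigma(wx^*)=\beta$, since a standard complex Gaussian has mean modulus $\sqrt\pi/2$. Every $E\in\mathcal Z$ consequently satisfies
$$
\|E\|_F\le\beta',\qquad\|E\|_{\rm op}\le\beta .
$$
Conversely, let $\chi$ be the conjugate of the phase of $(w^*\tilde h_1)(g_1^*x)$. Then $\beta'\,\mathbb E[\chi\tilde h_1g_1^*]=\beta wx^*$, so the inner product of $\beta wx^*$ with any $\Theta$ is at most $\sigma(\Theta)$. By convexity, $\beta wx^*\in\mathcal Z$ whenever $\|w\|\le1$ and $\|x\|=1$.

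*Upper bound.* Fix independent inputs. Define $Q$ and $\Sigma$ as at the start of Section II-A, and put $p=\mathrm{tr}\,Q$ and $B=H\Sigma H^*$. We may assume $p>0$. By (7) and (8), the three mutual informations are at most
$$
\mathbb E\,\phi(A(S)QA(S)^*),\qquad\phi(B),\qquad\phi\big(B+A(\mathbb ES)\,Q\,A(\mathbb ES)^*\big).
$$
We change these into the expressions in (13) in three steps.

First, for $\Omega\succeq\mathbf I$ and any matrix $C$, we have $\|C^*(\Omega+CC^*)^{-1}\|_{\rm op}\le1/2$. Hence $C\mapsto\log\det(\Omega+CC^*)$ is 1-Lipschitz in the nuclear norm. The nuclear norm of $E(s)Q^{1/2}$ is at most $\|E(s)\|_F\sqrt p$. Therefore
$$
\log\det\big(\Omega+A(s)QA(s)^*\big)\le\log\det(\Omega+FQF^*)+\beta'\sqrt p. \tag{19}
$$

Second, for $c>0$, form $Q_1$ by replacing each eigenvalue $q_i$ of $Q$ with $\min(q_i,c)$. The derivative of $\log\det(\Omega+FQF^*)$ with respect to $\log q_i$ is at most one. Replacing $Q$ by $Q_1$ therefore costs at most
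$$\sum_i\log^+(q_i/c)\le \frac{p}{ec}.$$

Third, the two norm bounds on $\mathcal Z$ give
$$
\mathrm{tr}\,B\le\mathbb E\,\mathrm{tr}\big[E(S)QE(S)^*\big]\le\beta^2\,\mathrm{tr}(Q-Q_1)+\beta'^2c .
$$
So $B$ can be scaled down to a matrix $B_1$ with $\mathrm{tr}\,B_1\le\beta^2\,\mathrm{tr}(Q-Q_1)$ and $\mathrm{tr}(B-B_1)\le\beta'^2c$. This lowers each log-determinant by at most $\beta'^2c$.

The pair $(Q_1,B_1)$ is feasible in (13) at power $p$. With $c=\sqrt{p/e}/\beta'$, the three costs add up to
$$
\Big(1+\frac2{\sqrt e}\Big)\beta'\sqrt p\le3\beta\sqrt p .
$$
Since $\max(\mu_0,\mu_1)=1$, it follows that $V_\mu\le C_\mu^{\rm sp}(p)+3\beta\sqrt p$. The right side is increasing and concave in $p$, so the bound survives time sharing.

*Lower bound.* Let $(Q,B)$ attain $C^{\rm sp}_\mu(P)$, and write $Q=\sum_{i=1}^Mq_ie_ie_i^*$ in an orthonormal eigenbasis. The weighted sum rate of (13) is a nonnegative submodular function of the set of eigenvectors retained. The $M$ losses caused by deleting one eigenvector therefore add up to at most $C_\mu^{\rm sp}(P)$. Delete an eigenvector $x$ whose loss is at most $C_\mu^{\rm sp}(P)/M$, and call the remaining covariance $Q_1$.

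If $\mathrm{tr}\,B\le1$, take $S=0$ and $X\sim\mathcal{CN}(0,Q_1)$. This loses at most one further nat.

Otherwise put $B_1=(1-1/\mathrm{tr}\,B)B$, which also loses at most one nat. Let
$$\xi\sim\mathcal{CN}(0,B_1),\qquad T=\lceil\|\xi\|^2\rceil .$$
Then $\mathbb ET\le\mathrm{tr}\,B$. Use $T$ as the time-sharing variable. Given $T$, the BD draws $\xi$ from its conditional law, and the users choose
$$
X=X_d+\beta^{-1}\sqrt T\,x,\qquad E(S)=\beta\,T^{-1/2}\,\xi x^*,
$$
with $X_d\sim\mathcal{CN}(0,Q_1)$ independent of $\xi$. This reflection matrix lies in $\mathcal Z$, and we take $S$ to be its admissible preimage of least norm. The average power is at most $\mathrm{tr}\,Q_1+\beta^{-2}\,\mathrm{tr}\,B\le P$.

Since $x^*X_d=0$, subtracting the known term $\beta^{-1}\sqrt T\,Fx$ from $Y$ leaves exactly
$$
FX_d+\xi+Z .
$$
Without conditioning on $T$, this is the Gaussian MAC in (13) with covariances $(Q_1,B_1)$. Conditioning on $T$ lowers each mutual information by at most the entropy of $T$. As $T$ is a positive integer, that entropy is at most
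$$\log(e\,\mathbb ET)\le1+\log(\beta^2P).$$

To make $T$ finitely valued, merge its values above a threshold into one state in which both users are silent, and let the threshold grow. Adding the three losses gives the lower bound. $\blacksquare$

## References

[1] Q. Zhang and Y.-C. Liang, "On the capacity region of additive-multiplicative MAC with heterogeneous input constraints," arXiv:2604.02037, 2026.

[2] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[3] S. R. B. Pillai, "On the capacity of multiplicative multiple access channels with AWGN," in *Proc. IEEE Information Theory Workshop*, 2011.

[4] Q. Zhang, H. Zhou, Y.-C. Liang, S. Sun, W. Zhang, and H. V. Poor, "On the capacity region of reconfigurable intelligent surface assisted symbiotic radios," arXiv:2304.09400.

[5] W. Liu, Y.-C. Liang, Y. Li, and B. Vucetic, "Backscatter multiplicative multiple-access systems: Fundamental limits and practical design," arXiv:1711.10694.

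[6] R. Karasik, O. Simeone, M. Di Renzo, and S. Shamai, "Beyond max-SNR: Joint encoding for reconfigurable intelligent surfaces," arXiv:1911.09443.

[7] R. Karasik, O. Simeone, M. Di Renzo, and S. Shamai, "Single-RF multi-user communication through reconfigurable intelligent surfaces: An information-theoretic analysis," in *Proc. IEEE ISIT*, 2021, pp. 2352–2357.

[8] H. V. Cheng and W. Yu, "Degree-of-freedom of modulating information in the phases of reconfigurable intelligent surface," *IEEE Trans. Inf. Theory*, vol. 70, pp. 170–188, 2024.

[9] R.-H. Chen, J. Zhou, Y. Zhu, and K. Zhang, "On RIS-aided SIMO Gaussian channels: Towards a single-RF MIMO transceiver architecture," arXiv:2311.14515.

[10] H. Cui, R.-H. Chen, Z. He, S. Zhu, R. Sun, and Y. Tai, "Performance evaluation of a certain transceiver architecture for multiple-input multiple-output phase-modulated channels," arXiv:2607.00356, 2026.

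[11] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[12] A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, "Upper and lower bounds on the capacity of amplitude-constrained MIMO channels," arXiv:1708.09517.

[13] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints," arXiv:2111.13179.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[15] T. A. Courtade and J. Liu, "Euclidean forward-reverse Brascamp–Lieb inequalities: Finiteness, structure, and extremals," *J. Geom. Anal.*, vol. 31, 2021.

[16] E. Aras and T. A. Courtade, "Entropy inequalities and Gaussian comparisons," arXiv:2206.14182.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," arXiv:1006.3028.

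[18] N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi, "Simply exponential approximation of the permanent of positive semidefinite matrices," in *Proc. IEEE FOCS*, 2017.

[19] C. Yuan and P. A. Parrilo, "Maximizing products of linear forms, and the permanent of positive semidefinite matrices," *Math. Program.*, vol. 193, 2022.

[20] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[21] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[22] M. Médard, "The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[23] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, vol. 49, 2003.

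[24] A. Thangaraj, G. Kramer, and G. Böcherer, "Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 63, pp. 4172–4182, 2017.
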